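\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
Asymptotically Time-Optimal Extremum Seeking for Flat Costs of Unknown Degree: A Memoryless Multiscale Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order Lie bracket extremum seeking (ES) gives practical exponential convergence for flat costs whose degree $m$ has a known upper bound and whose odd derivatives satisfy sign conditions. We construct a memoryless ES law with bounded update rate that needs neither hypothesis. For every continuously differentiable cost of one variable whose only critical point is its minimizer, the state approaches the minimizer at almost the maximal admissible speed once the dither frequency $\omega$ is large. For every finite degree, the combined exponential and polynomial estimate of Grushkovskaya and Eisa holds with assignable rates and a residual $O(1/\omega)$. We prove that laws affine in the measurement, including theirs, have a residual of order at least $\omega^{-1/m}$, and that the cost-independent oscillation bound of our law has the best possible order. In several variables, the law follows the normalized gradient direction at almost full speed.
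\end{abstract}

\section{Introduction}
Consider the extremum seeking (ES) system
\begin{equation}\label{static}
\dot x=f(t,J(x)),
\end{equation}
where $x\in\mathbb R^n$ is the state and $J$ is an unknown cost with minimizer $x^\ast$ and unknown minimal value $J^\ast$. We call such a law \emph{memoryless}, because it stores no past measurements. The main examples are the control-affine laws $f(t,y)=\sum_i g_i(y)u_i(t)$ with inputs oscillating at a high frequency $\omega$.

Designs based on first-order Lie brackets \cite{DSEJ,SK,GZE} approximate a gradient flow. If $J(x)-J^\ast\sim\|x-x^\ast\|^m$, this flow decays exponentially for $m=2$ and only polynomially for $m>2$ \cite{GZE}. Grushkovskaya and Eisa \cite{GE1} recovered exponential decay for known $m$ by exciting a bracket of order $m-1$. In \cite{GE2}, the work closest to ours, they excite the orders $1,3,\dots,2\nu+1$ together. For $n=1$, their main result \cite[Theorem~2]{GE2} states that for every $\rho>0$ and all large $\omega$,
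\begin{equation}\label{combined}
|x(t)-x^\ast|\le E(|x(0)-x^\ast|,t)+\rho
\end{equation}
on a given ball of initial states. Here
$$
E(r,t)=re^{-\lambda t}\Big(1+\frac{\hat\lambda}{\lambda}r^{\hat p-1}\big(1-e^{-(\hat p-1)\lambda t}\big)\Big)^{-\frac1{\hat p-1}}
$$
is the flow of $\dot r=-\lambda r-\hat\lambda r^{\hat p}$, and the admissible $\lambda,\hat\lambda,\hat p$ depend on $J$. The result needs $m\le2\nu+2$, a sign condition on every excited derivative, and inputs of size $\omega^{1-1/(2\nu+2)}$. Two problems are left open in \cite{GE2}: treating a completely unknown $m$, and reducing the large oscillations.

Other approaches give the algorithm a memory. Dynamic controllers achieve practical fixed-time convergence \cite{PK} or unbiased convergence \cite{YDK} for nondegenerate costs, and a derivative estimator handles even powers of one variable in \cite{EF}. A recent discrete-time method \cite{AGE} identifies an unknown even degree from samples of $J$ and then applies the corresponding commutator. These schemes lie outside the class~\eqref{static}.

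\textbf{Motivation \& Contribution.}
We ask how fast and how accurate a memoryless law can be when nothing is known about the flatness of $J$. We address both problems of \cite{GE2} with one control-affine law satisfying $|\dot x|\le\gamma$, where $\gamma$ is prescribed.
\begin{itemize}
\item For $n=1$, the state approaches $x^\ast$ at a speed arbitrarily close to $\gamma$, even if the minimum is infinitely flat (Theorem~\ref{thm_main}). A controller that knew $x^\ast$ could not exceed the speed $\gamma$.
\item For every finite $m$, estimate~\eqref{combined} holds with $\rho=O(1/\omega)$ and with all rates that strictly respect the bound $\gamma$. This covers all costs of \cite[Theorem~2]{GE2} (Corollary~\ref{cor_source}).
\item Laws affine in $J$, such as that of \cite{GE2}, cannot have a residual of smaller order than $\omega^{-1/m}$. At a given speed, no memoryless law has a cost-independent oscillation bound of smaller order than $1/\omega$ (Theorem~\ref{thm_lower}).
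\item For $n>1$, we obtain practical finite-time convergence for analytic costs. For costs of homogeneous type, the residual is $O(\ln^2\omega/\omega)$ (Theorem~\ref{thm_multi}).
\end{itemize}

Our building block is the bounded ES law of Scheinker and Krsti\'c \cite{SK}, used outside its averaging regime. There it locks the output to a descending ramp, which is the mechanism of sliding-mode ES \cite{KU,DO}. Bounded ES has been analyzed by state transformations, without averaging, in \cite{MMF}, and the identity in our Lemma~\ref{lem_wave} is in that spirit. The new ingredient is a schedule that runs ramps of many slopes at once without interference. It is analogous to pipelining in packet routing \cite{LMR}.

\section{Problem Statement and Main Idea}
Let $D\subset\mathbb R$ be an open interval and let $J:D\to\mathbb R$ be measured exactly. We look for a law~\eqref{static} whose construction uses no information on $J$. We write $B_\delta(x^\ast)$ for the closed ball and $a_+=\max\{a,0\}$.

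Put $T=2\pi/\omega$ and consider first the law of \cite{SK} in the form
$$
\dot x=\gamma\cos2\pi\big(t/T+J(x)/h\big).
$$
Its right-hand side is a wave of wavelength $h$ that travels down the $J$-axis at the rate $h/T$. If $\gamma|J'|>h/T$, the wave carries the output along, and $x$ moves at a speed of about $h/(T|J'|)$. This is close to $\gamma$ only when $h$ is slightly below $\gamma T|J'|$. One wavelength thus suits one slope, whereas the slope of a flat cost passes through many orders of magnitude.

We therefore use a geometric sequence of wavelengths. Applying them in turn would waste most of the time on unsuitable ones. However, a wave is needed only near the level that it is carrying. We cut the waves into short, widely spaced pieces and run all of them together on disjoint parts of the $J$-axis. When two pieces meet, the slower one waits. We will show that the waiting time is short, and that a piece of the wrong wavelength never undoes the progress made by the right one.

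\section{Main Results}

\subsection{Descent Properties of a Single Wave}
In the single-variable case we use the following conditions. The second one is needed only for the residual in~\eqref{combined}.

\begin{assumption}\label{ass}
The cost $J$ belongs to $C^1(D;\mathbb R)$, and\\
A1.1) there is an $x^\ast\in D$ with $J'(x)(x-x^\ast)>0$ for $x\ne x^\ast$;\\
A1.2) there are real numbers $m>1$ and $\beta_1,\beta_2>0$ such that, near $x^\ast$,
$$
\beta_1|x-x^\ast|^{m-1}\le|J'(x)|\le\beta_2|x-x^\ast|^{m-1}.
$$
\end{assumption}

Let $\chi(\eta)=\min\{1,(2-|\eta|)_+\}$. For $\ell,h>0$, $z\in\mathbb R$, and a unit vector $\xi$, one piece of a wave acts on the interval $s\in[0,1]$ by
\begin{equation}\label{wave}
\frac{dx}{ds}=\ell\chi(\eta)\cos\big(2\pi(s+\eta)\big)\,\xi,\quad \eta=\frac{J(x)-z}{h}.
\end{equation}
The next lemma holds in every dimension. We write $\partial_\xi J=\xi^\top\nabla J$.

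\begin{lemma}\label{lem_wave}
Let $J\in C^1$ and let $x(s)$ solve~\eqref{wave} on $[0,1]$ with $|\eta(0)|<2$. Then $|\eta(s)|<2$ on $[0,1]$, and:
\begin{itemize}
\item[(a)] If $\partial_\xi J(x(s))\neq0$ on $[0,1]$, then $J(x(1))<J(x(0))$.
\item[(b)] If $u\in[0,\frac14)$, $\eta(0)\le u$, and $-\ell\,\partial_\xi J(x(s))\cos2\pi u>h$ on $[0,1]$, then $\eta(1)\le u-1$.
\end{itemize}
\end{lemma}

\begin{proof}
The right-hand side of~\eqref{wave} is locally Lipschitz in $x$ and vanishes where $|\eta|=2$. Uniqueness of solutions gives the first claim.

(a) The trajectory fills a segment on which $J$ is strictly monotone. On this segment, $a=\ell\chi(\eta)\partial_\xi J/h$ is therefore a continuous function of $\eta$ without zeros. With $\phi=2\pi(s+\eta)$, we have $\eta'=a(\eta)\cos\phi$ and
\begin{equation}\label{identity}
\frac{\eta'}{a(\eta)}-\frac{(\sin\phi)'}{2\pi}=-a(\eta)\cos^2\phi .
\end{equation}
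Suppose that $\eta(1)\ge\eta(0)$. Then $\phi(s_1)=\phi(0)+2\pi$ for some $s_1\in(0,1]$, and $\eta(s_1)-\eta(0)=1-s_1\ge0$. Integrating~\eqref{identity} gives
$$
\int_{\eta(0)}^{\eta(s_1)}\frac{d\eta}{a(\eta)}=-\int_0^{s_1}a(\eta)\cos^2\phi\,ds .
$$
The left side is zero or has the sign of $a$. The right side is nonzero and has the opposite sign, a contradiction.

(b) Let $\psi=s+\eta$. Whenever $\psi=u$, we have $\eta=u-s\in[-1,1]$, so that $\chi(\eta)=1$ and
$\psi'=1+(\ell/h)\partial_\xi J\cos2\pi u<0$.
Since $\psi(0)\le u$, it follows that $\psi(1)\le u$.
\end{proof}

Part~(a) places no restriction on the wavelength. This is what allows us to combine many wavelengths.

\subsection{Extremum Seeking Design}
Fix $\gamma,\omega>0$ and an integer $N\ge6$. Define
$$
\begin{gathered}
v=\Big(1-\frac5N\Big)\gamma,\quad \ell=\Big(1-\frac1N\Big)\gamma T,\quad b=1+\frac1N,\\
\kappa=5(N+1),\qquad \tau=50N(N+1)^2T,
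\end{gathered}
$$
and, for integers $i>j$,
$$
h_j=\ell b^j,\qquad \xi_j=(-1)^j,\qquad W_{ij}=\kappa(h_i-h_j).
$$
The multiples of $T$ are called sampling instants, and the intervals between them periods. For $q\in\mathbb N$, a \emph{round of depth $q$} consists of $R=NM$ consecutive periods, where $M=50q(N+1)^2$. Its duration is $q\tau$.

The pieces of the waves are located by \emph{markers} on the $J$-axis. At the start of a round, for each scale $j\in\{-q,\dots,q\}$, we place a marker of scale $j$ at every point of $Mh_j\mathbb Z$. In each period, the markers are classified in the order $j=q,q-1,\dots,-q$. A marker of scale $j$ at $z$ is \emph{held} if some active marker of a scale $i>j$ is at a point $z'$ with
\begin{equation}\label{hold}
h_j-W_{ij}\le z'-z\le W_{ij}.
\end{equation}
Otherwise it is \emph{active}, and its \emph{cell} is $(z-2h_j,z+2h_j)$. At the end of the period, each active marker moves from $z$ to $z-h_j$, while held markers stay in place. This schedule does not depend on $J$ or on the measurements.

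\begin{lemma}\label{lem_schedule}
In a round, each marker is held in at most $0.8M$ periods. In each period, the cells of the active markers are pairwise disjoint.
\end{lemma}

\begin{proof}
Fix a fine marker of scale $j$ at $z$ and a coarse marker of scale $i>j$ at $z'$. Put $\zeta=z'-z$ and $W=W_{ij}$. Since $h_i-h_j\ge h_i/(N+1)$, we have $W\ge5h_i$. We first observe:

$(\ast)$ \emph{If the coarse marker is held and $|\zeta|\le W$, then the fine marker is held.}

Indeed, let the coarse marker be held by an active marker of scale $l$ at $z''$. Since $W_{li}+W_{ij}=W_{lj}$, we get $h_i-W_{lj}\le z''-z\le W_{lj}$. As $h_i>h_j$, the same marker holds the fine one.

Let $H=[h_j-W,W]$. If $\zeta\in H$, the fine marker is held, by~\eqref{hold} or by $(\ast)$. Thus $\zeta$ decreases by $h_i$ if the coarse marker is active, and is unchanged otherwise. Now let $\zeta<h_j-W$. Then $\zeta$ can increase only if the coarse marker is held and the fine one is active. By $(\ast)$ this requires $\zeta<-W$, and the increase is $h_j$. Hence the inequality $\zeta<h_j-W$ persists. Since $H$ is shorter than $2\kappa h_i$, the coarse marker holds the fine one at most $2\kappa$ times.

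During the round, $\zeta$ changes by at most $Rh_i$. So only markers that start with $|\zeta|\le(R+\kappa)h_i$ can hold the fine one. Each scale contains at most $2(R+\kappa)/M+1\le2N+2$ of them. The total number of holds is therefore at most
$$
2q\,(2N+2)\,2\kappa=40q(N+1)^2=0.8M .
$$

It follows that two markers of the same scale $j$ stay at least $0.2Mh_j\ge4h_j$ apart. For active markers of scales $i>j$ we have $\zeta\notin H$, and so $|\zeta|>W-h_j>2h_i+2h_j$.
\end{proof}

Let
$$
w(t)=\min\{1,N\operatorname{dist}(t/T,\mathbb Z)\},\quad s(t)=\frac\gamma\ell\int_0^tw(t')\,dt'.
$$
The function $s$ increases by one in each period. The proposed ES system is
\begin{equation}\label{es}
\dot x=\gamma w(t)\sum_{(j,z)}\chi(\eta_{jz})\cos\big(2\pi(s(t)+\eta_{jz})\big)\,\xi_j,
\end{equation}
where $\eta_{jz}=(J(x)-z)/h_j$, and the sum runs over the scales and positions of the currently active markers.

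By Lemma~\ref{lem_schedule}, at most one term is nonzero. Hence $|\dot x|\le\gamma$, and the path covered in one period has length at most $\ell$. The right-hand side is continuous in $t$, because $w$ vanishes at the sampling instants, and it is locally Lipschitz in $x$. If $J(x)$ starts a period in a cell, the motion in that period is given by~\eqref{wave} in the variable $s$. Otherwise $x$ is at rest.

\begin{proposition}\label{prop_round}
Let $J\in C^1$ satisfy A1.1). Suppose that $0<\mu\le|J'(x(t))|\le\bar\mu$ throughout a round of depth $q$, and that $|\ln\mu|\le(q-2)\ln b$. Then, over this round, $J(x)$ decreases by at least $\mu vq\tau$, and $|x-x^\ast|$ decreases by at least $(\mu/\bar\mu)vq\tau$.
\end{proposition}

\begin{proof}
The sign of $J'(x(t))$ is constant in the round. Of the two integers $j$ with $b^j<\mu\le b^{j+2}$, take the one with $\xi_jJ'<0$. Then $|j|\le q$. Let $J_0$ be the initial cost, and follow the marker of scale $j$ that starts in $[J_0,J_0+Mh_j)$.

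We claim that its position $z$ satisfies $J(x)\le z$ at all sampling instants of the round. By Lemma~\ref{lem_wave}(a), no period increases $J(x)$. This preserves the claim if the marker is held, or if $J(x)\le z-2h_j$. In the remaining case, the marker is active and $J(x)$ lies in its cell. Since $\ell\mu>h_j$, Lemma~\ref{lem_wave}(b) with $u=0$ preserves the claim.

By Lemma~\ref{lem_schedule}, the marker makes at least $R-0.8M$ steps. So the cost decreases by at least
$$
(R-2M)h_j=\Big(1-\frac2N\Big)\Big(1-\frac1N\Big)b^j\gamma q\tau\ge\mu vq\tau,
$$
where we used $b^j\ge\mu b^{-2}\ge(1-2/N)\mu$. The second statement follows from the mean value theorem.
\end{proof}

To complete the design, choose $Q\in\mathbb N\cup\{\infty\}$ with $Q\ge\ln^2\omega$, and let the $k$th round have depth
$$
q_k=\min\{k,Q\},\qquad k=1,2,\dots
$$
For finite $Q$, expanding the cosine writes~\eqref{es} as a finite sum $\sum_ig_i(J(x))u_i(t)$ with bounded Lipschitz functions $g_i$ and eventually periodic inputs $u_i$.

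\begin{theorem}\label{thm_main}
Let $J\in C^1$ satisfy A1.1), and let $B_\delta(x^\ast)\subset D$. For a solution of~\eqref{es}, put $r(t)=|x(t)-x^\ast|$, and suppose that $r_0=r(0)\le\delta$.
\begin{itemize}
\item[(i)] For every $\omega$ such that $B_{\delta+3\ell}(x^\ast)\subset D$,
$$
r(t)\le\max\{r_0,2\ell\}+\ell\quad\text{for all }t\ge0 .
$$
If $Q=\infty$, then $r(t)\le3\ell<6\pi\gamma/\omega$ after a finite time.
\item[(ii)] For every $\rho>0$ there is an $\bar\omega$ such that, for $\omega\ge\bar\omega$,
$$
r(t)\le(r_0-vt)_++\rho\quad\text{for all }t\ge0 .
$$
\item[(iii)] Let A1.2) hold as well. Let $\lambda>0$, $\hat\lambda\ge0$, and $\hat p>1$ satisfy $\lambda\delta+\hat\lambda\delta^{\hat p}<v$. Then there are $C$ and $\bar\omega$ such that, for $\omega\ge\bar\omega$,
$$
r(t)\le E(r_0,t)+\frac C\omega\quad\text{for all }t\ge0 .
$$
\end{itemize}
The constants $C$ and $\bar\omega$ may depend on $J$, but not on $\omega$, $Q$, or $x(0)$.
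\end{theorem}

\begin{proof}
\emph{Step 1: proof of (i).} If $r>\ell$ at the start of a period, the state does not reach $x^\ast$ in that period. By Lemma~\ref{lem_wave}(a) and A1.1), $r$ is then no larger at the end of the period. If $r\le\ell$ at the start, then $r\le2\ell$ at the end. Hence
\begin{equation}\label{mono}
\max\{r,2\ell\}\text{ is nonincreasing on }\{0,T,2T,\dots\}.
\end{equation}
Within a period, $r$ changes by at most $\ell$. This proves the first bound and the existence of the solution for all $t\ge0$.

Let $Q=\infty$, and suppose that $r>2\ell$ at all sampling instants. Then $\ell\le r(t)\le\delta+\ell$, so $|J'(x(t))|$ is bounded away from zero. Proposition~\ref{prop_round} applies to all late rounds and makes $J(x(t))$ unbounded below, which is impossible. With~\eqref{mono}, this proves~(i).

\emph{Step 2: notation.} From now on $\omega$ is large, and in particular $2\ell\le\delta$. Let round $k$ start at $t_k$ and have duration $\tau_k=q_k\tau$. Put $d_k=r(t_k)\le\delta$. We have $\tau=O(1/\omega)$ and
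\begin{equation}\label{times}
\begin{gathered}
\tfrac12(q_k-1)^2\tau\le t_k\le\tfrac12k^2\tau,\\
\tau_k\le\tau_{k+1}\le(1+1/k)\tau_k .
\end{gathered}
\end{equation}
Call round $k$ \emph{early} if $t_k\le\sqrt\omega$, and let $\bar k$ be the last early round. By~\eqref{times}, $\tau_{k+1}=O(\omega^{-1/4})$ uniformly for $k\le\bar k$.

\emph{Step 3: rounds away from $x^\ast$.} Fix $v'\in(0,v)$ and $\sigma\in(0,\delta]$. In an early round with $d_k\ge\sigma$, the state moves by at most $\gamma\tau_k=O(\omega^{-1/4})$. So it stays in a fixed compact subset of $D\setminus\{x^\ast\}$, on which $\ln|J'|$ is bounded and uniformly continuous. For large $\omega$, the extreme values of $|J'|$ in the round thus satisfy $\mu/\bar\mu\ge v'/v$. By Proposition~\ref{prop_round}, there is a $k_1$, independent of $\omega$, such that for large $\omega$,
\begin{equation}\label{far}
d_{k+1}\le d_k-v'\tau_k\quad\text{if }k_1\le k\le\bar k,\ d_k\ge\sigma .
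\end{equation}

\emph{Step 4: proof of (ii).} Take $\sigma=\min\{\delta,\rho/3\}$, and take $v'$ with $\delta(1-v'/v)\le\rho/3$. Once $2\ell\le\sigma$, relations~\eqref{mono} and~\eqref{far} give
$$
d_k\le\max\{\sigma,\,r_0-v'(t_k-t_{k_1})\},\qquad k\le\bar k+1 .
$$
In particular, $d_{\bar k+1}\le\sigma$ for large $\omega$, and~\eqref{mono} controls all later times. The numbers $t_{k_1}$, $\ell$, and $\tau_{\bar k}$ tend to zero as $\omega\to\infty$. Hence $r(t)\le(r_0-v't)_++2\rho/3$ for large $\omega$. Finally, $(r_0-v't)_+\le(r_0-vt)_++\rho/3$.

\emph{Step 5: rounds near $x^\ast$.} Let A1.2) hold on $B_{2\sigma_0}(x^\ast)$, where $\sigma_0\le\delta$, and put $c=6^{1-m}v\beta_1/\beta_2$. We claim that there is a $C_1$, independent of $\omega$, such that
\begin{equation}\label{near}
d_{k+1}\le\max\{2\ell,\ d_k/2,\ d_k-c\tau_k\}
\end{equation}
whenever $2\ell<d_k\le\sigma_0$ and $q_k\ge C_1\ln(e\delta/d_k)$.

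Suppose that $d_{k+1}>\max\{2\ell,d_k/2\}$. By~\eqref{mono}, $r\in[d_{k+1},d_k]$ at all sampling instants of the round. Hence $r\in[d_k/4,3d_k/2]$ throughout the round. We may take $\mu=\beta_1(d_k/4)^{m-1}$ and $\bar\mu=\beta_2(3d_k/2)^{m-1}$ in Proposition~\ref{prop_round}, whose condition on $\ln\mu$ holds if $C_1$ is large enough. This gives $d_{k+1}\le d_k-c\tau_k$, as claimed.

\emph{Step 6: proof of (iii).} Put $\alpha(r)=\lambda r+\hat\lambda r^{\hat p}$ and $\Lambda=\alpha(\delta)/\delta$. Since $E$ is the flow of $\dot r=-\alpha(r)$, it is increasing in $r$, and for $r\le\delta$,
$$
\max\{r-\alpha(r)t,\ re^{-\Lambda t}\}\le E(r,t)\le re^{-\lambda t}.
$$
Apply Step~3 with $v'\in(\alpha(\delta),v)$ and with $\sigma\le\sigma_0$ such that $2\alpha(\sigma)\le c$. Enlarge $C_1$ so that $C_1\ge\max\{2,k_1\}$ and $(1+1/C_1)\alpha(\delta)\le v'$. For large $\omega$,
\begin{equation}\label{large}
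Q\ge C_1\ln\frac{e\delta}{2\ell},\qquad \Lambda\tau_{k+1}\le\frac1{C_1}\quad\text{for }k\le\bar k .
\end{equation}

Let $\epsilon_k=\delta e^{1-k/C_1}$ and $k\le\bar k$. If $d_k>\max\{2\ell,\epsilon_k\}$, then $k\ge q_k\ge C_1\ln(e\delta/d_k)\ge C_1$. We use~\eqref{far} if $d_k\ge\sigma$, and~\eqref{near} otherwise. By~\eqref{times} and~\eqref{large}, both give $d_{k+1}\le\max\{2\ell,d_k-\alpha(d_k)\tau_{k+1}\}$. If $d_k\le\max\{2\ell,\epsilon_k\}$, we use~\eqref{mono}. In all cases,
\begin{equation}\label{rec}
d_{k+1}\le\max\{2\ell,\ \epsilon_k,\ E(d_k,\tau_{k+1})\}.
\end{equation}

By~(i), we may assume that $r_0>2\ell$. Define
$$
k_0=\lceil C_1\ln(e\delta/r_0)\rceil+1,\qquad\theta=t_{k_0+1}.
$$
Then $k_0=O(\ln\omega)$, so $\theta\le1$ for large $\omega$. For $k_0\le k\le\bar k$, inequality~\eqref{large} gives
$$
\epsilon_k\le r_0e^{-(k+1-k_0)/C_1}\le r_0e^{-\Lambda(t_{k+2}-\theta)}\le E(r_0,t_{k+2}-\theta).
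$$
Starting from $d_{k_0}\le r_0$, induction with~\eqref{rec} yields
$$
d_k\le\max\{2\ell,\ E(r_0,t_{k+1}-\theta)\},\qquad k_0\le k\le\bar k+1 .
$$
For $k=\bar k+1$, the second term is at most $\delta e^{-\lambda(\sqrt\omega-1)}\le2\ell$. By~\eqref{mono}, the bound therefore holds for all $k\ge k_0$. Together with~(i) and $|\partial_tE(r_0,t)|\le\Lambda r_0$, this gives
$$
r(t)\le E(r_0,(t-\theta)_+)+3\ell\le E(r_0,t)+\Lambda r_0\theta+3\ell .
$$
Finally, $r_0\theta\le\frac12\tau r_0\big(C_1\ln(e\delta/r_0)+3\big)^2$, which is $O(1/\omega)$ uniformly in $r_0\in(0,\delta]$.
\end{proof}

Every motion with $|\dot x|\le\gamma$ satisfies $r(t)\ge r_0-\gamma t$, and $v\to\gamma$ as $N\to\infty$. Part~(ii) is thus asymptotically time-optimal. The same inequality with $r_0=\delta$ shows that no such motion satisfies~\eqref{combined} with arbitrarily small $\rho$ if $\lambda\delta+\hat\lambda\delta^{\hat p}>\gamma$. So the range of rates in~(iii) is asymptotically sharp as well.

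We now compare with \cite[Theorem~2]{GE2}. Its hypotheses include the following: $J\in C^{2\nu+2}$ with $\nu\ge1$; $J(x)>J^\ast$ for $x\ne x^\ast$;
$$
J^{(2k+1)}(x)(x-x^\ast)\ge0,\qquad k=0,\dots,\nu;
$$
and, for at least one $k$, the left side is bounded below by $\beta|x-x^\ast|^2$ with $\beta>0$.

\begin{corollary}\label{cor_source}
Let $J$ satisfy these hypotheses for some $\nu$, which need not be known, and let $B_\delta(x^\ast)\subset D$. Given $\lambda,\hat\lambda>0$ and $\hat p>1$, choose $\gamma$ and $N$ with $v>\lambda\delta+\hat\lambda\delta^{\hat p}$. Then, for large $\omega$, system~\eqref{es} satisfies~\eqref{combined} on $B_\delta(x^\ast)$ with $\rho=O(1/\omega)$.
\end{corollary}

\begin{proof}
For $x\ge x^\ast$, the function $J'$ is convex and nonnegative, and $J'(x^\ast)=0$. A further zero $x_1$ would make $J$ constant on $[x^\ast,x_1]$, which is excluded. The case $x\le x^\ast$ is symmetric, so A1.1) holds. The quadratic lower bound gives $J^{(2k+2)}(x^\ast)\ge\beta$ for some $k\le\nu$. Hence there is a smallest $m\ge2$ with $J^{(m)}(x^\ast)\ne0$, and Taylor's formula gives A1.2). Theorem~\ref{thm_main}(iii) applies.
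\end{proof}

\begin{remark}
The frequency can be made the only tuning parameter. For $Q=\infty$, multiplying $\gamma$ and $\omega$ by the same factor merely rescales time. Hence, under Assumption~\ref{ass}, the choice $\gamma=\ln\omega$ gives~\eqref{combined} for arbitrary $\lambda,\hat\lambda,\hat p$ and large $\omega$, with $\rho=O(\ln\omega/\omega)$.
\end{remark}

\subsection{Lower Bounds on the Residual}
To compare different laws, we need a common measure of frequency. We say that a continuous $f$ has \emph{bandwidth} $\Omega$ if $F(y)=\sup_t|f(t,y)|$ is finite and
$$
|f(t,y)-f(t',y)|\le\Omega F(y)|t-t'|\quad\text{for all }t,t',y .
$$
By Bernstein's inequality, this holds if each $f(\cdot,y)$ is a trigonometric polynomial with frequencies at most $\Omega$. In particular, the law of \cite{GE2} has bandwidth $O(\omega)$.

System~\eqref{es} has bandwidth $N\omega$. Indeed, $|\partial_tf|\le\gamma\omega(\frac N{2\pi}+\frac N{N-1})\le N\gamma\omega$ almost everywhere. Moreover, the markers of the top scale are never held, so every $y$ has $\chi=1$ in some period. In that period, $s$ covers an interval of length at least $\frac12$ while $w=1$. Hence $F(y)=\gamma$.

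\begin{theorem}\label{thm_lower}
Consider~\eqref{static} with $n=1$ and a law $f$ of bandwidth $\Omega$. Let $m>1$ and $\rho,\lambda>0$.
\begin{itemize}
\item[(a)] Suppose that, for all costs $J=c+\beta|x|^m$ with $c\in\mathbb R$ and $\beta\in(0,1]$, the solutions with $x(0)=0$ stay in $[-\rho,\rho]$. Then $|f|\le4\Omega\rho$ everywhere.
\item[(b)] Suppose that, for $J=|x|^m$ and $J=1+|x|^m$, the solutions with $|x(0)|\le3\rho$ satisfy $|x(t)|\le|x(0)|e^{-\lambda t}+\rho$. If $f$ is $K$-Lipschitz in $y$, then
$$
K\ge4^{-m}\lambda\rho^{1-m}.
$$
If $f$ is affine in $y$, then
$$
\rho^m\ge\min\{1/8,\ 4^{-m-2}\lambda/\Omega\}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
Let a solution for $J=c+\beta|x|^m$ stay in $[-\rho,\rho]$, and put $I=[t_0,t_0+1/\Omega]$. The bandwidth condition gives
$$
\Omega\Big|\int_If(t,c)\,dt\Big|\ge|f(t_0,c)|-\tfrac12F(c).
$$
The increment of $x$ on $I$ is at most $2\rho$ in absolute value. Therefore
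\begin{equation}\label{osc}
|f(t_0,c)|\le\tfrac12F(c)+2\Omega\rho+\max|f(t,y)-f(t,c)|,
\end{equation}
where the maximum is over $t\in I$ and $y\in[c,c+\beta\rho^m]$. Letting $\beta\to0$ and then taking the supremum over $t_0$ proves~(a).

For~(b), take $J=|x|^m$ and two solutions starting at $\pm3\rho$. Both stay in $[-4\rho,4\rho]$, so their velocities differ by at most $K(4\rho)^m$. By the time $\lambda^{-1}\ln3$, their distance has dropped from $6\rho$ to at most $4\rho$. Thus $K(4\rho)^m\ln3\ge2\lambda\rho$, which implies the first bound.

If $f$ is affine, we may take $K=\sup_t|f(t,1)-f(t,0)|\le F(0)+F(1)$. By~\eqref{osc}, $F(c)\le4\Omega\rho+2K\rho^m$ for $c=0,1$. If $\rho^m\le1/8$, this gives $K\le16\Omega\rho$, and the second bound follows from the first.
\end{proof}

The law of \cite{GE2} is affine in $y$. By~(b), its residual on the costs $|x|^m$ and $1+|x|^m$ cannot be of smaller order than $\omega^{-1/m}$, whichever brackets are excited. By~(a), a memoryless law that can move at speed $v$ has no cost-independent oscillation bound below $v/(4\Omega)$. Theorem~\ref{thm_main}(i) with $N=10$ attains this value up to an absolute factor. Part~(a) concerns bounds that are uniform in the cost, and we do not claim that $1/\omega$ is optimal for each individual cost.

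\subsection{Extension to the Multi-Variable Case}
Let $D\subset\mathbb R^n$ be open, and fix $\varepsilon\in(0,1)$. Choose unit vectors $\xi_0,\dots,\xi_{P-1}$ such that every unit vector has inner product at least $1-\varepsilon/4$ with one of them. Extend this list by $\xi_{j+P}=\xi_j$. We use~\eqref{es} with these directions, with $N\ge2(P+4)/\varepsilon$, and with all rounds of the same depth $q=\lceil\ln^2\omega\rceil$. Again $\|\dot x\|\le\gamma$, so the path covered in one round has length at most
$$
\Delta=\gamma q\tau=O(\ln^2\omega/\omega).
$$
Define $u_0\in(0,\frac14)$ by $\cos2\pi u_0=1/b$, and let $c_0=\frac14\min\{\varepsilon,u_0\}$. The next result shows that a round approximates an Euler step of the normalized gradient flow $\dot x=-\gamma\nabla J/\|\nabla J\|$ of \cite{Cortes}.

\begin{proposition}\label{prop_multi}
Let a round lead from $x$ to $x^+$, and let $g=\nabla J(x)\ne0$. Suppose that $\nabla J$ is $L$-Lipschitz on $B_\Delta(x)\subset D$, that $L\Delta\le c_0\|g\|$, and that $|\ln\|g\||+\ln4\le q\ln b$. Then
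$$
\begin{gathered}
J(x^+)\le J(x)-(1-\varepsilon)\Delta\|g\|,\\
\big\|x^+-x+\Delta g/\|g\|\big\|\le\tfrac32\sqrt\varepsilon\,\Delta .
\end{gathered}
$$
\end{proposition}

\begin{proof}
One of the directions, say $\xi$, satisfies $-\partial_\xi J\ge\mu:=(1-\varepsilon/2)\|g\|$ on $B_\Delta(x)$. Choose $j$ with $\xi_j=\xi$ and $b^{j+1}<\mu\le b^{j+P+1}$. Then
$$
\|g\|>b^j\ge\big(1-(P+1)/N\big)\mu\ge\|g\|/4,
$$
and hence $|j|\le q$.

No period raises the cost by more than $L\ell^2$. Indeed, during a period the state moves along a line. If the derivative of $J$ along this line has no zero on the path, Lemma~\ref{lem_wave}(a) applies. Otherwise this derivative is bounded by $L\ell$ on the path, which has length at most $\ell$.

Follow the marker of scale $j$ that starts in $[J(x),J(x)+Mh_j)$. We claim that, at each sampling instant, the cost is at most $z+iL\ell^2$, where $z$ is the position of the marker and $i\le M$ is the number of times it has been held so far. Note that
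$$
ML\ell^2/h_j\le4L\Delta/\|g\|\le u_0 .
$$
In particular, $L\ell^2\le h_j$. So the preceding paragraph preserves the claim if the marker is held, or if the cost is at most $z-2h_j$. In the remaining case, Lemma~\ref{lem_wave}(b) with $u=iL\ell^2/h_j\le u_0$ preserves it, because $\ell\mu\cos2\pi u\ge\ell\mu/b>h_j$.

By Lemma~\ref{lem_schedule}, the cost decreases over the round by at least $(R-1.8M-u_0)h_j\ge(R-2M)h_j$. This is at least
$$
\Big(1-\frac{P+4}N\Big)\mu\Delta\ge(1-\varepsilon)\Delta\|g\| .
$$
For $d=x^+-x$, it follows that
$$
g^\top d\le J(x^+)-J(x)+\tfrac12L\Delta^2\le-\big(1-\tfrac98\varepsilon\big)\Delta\|g\| .
$$
Since $\|d\|\le\Delta$, we obtain $\|d+\Delta g/\|g\|\|^2\le\frac94\varepsilon\Delta^2$.
\end{proof}

\begin{theorem}\label{thm_multi}
Let $J\in C^2(D;\mathbb R)$ have the unique minimizer $x^\ast$. Let $m\ge2$, and write $r=\|x-x^\ast\|$.
\begin{itemize}
\item[(a)] Let $S=\{x\in D:J(x)\le c\}$ be compact for some $c>J^\ast$. Suppose that $\|\nabla J\|\ge\beta(J-J^\ast)^{1-1/m}$ on $S$ with $\beta>0$, and put $V=\frac m\beta(J-J^\ast)^{1/m}$. Then, for every $\rho>0$ and all large $\omega$, the solutions with $x(0)\in S$ satisfy, for all $t\ge0$,
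$$
r(t)\le\big(V(x(0))-(1-\varepsilon)\gamma t\big)_++\rho .
$$
\item[(b)] Suppose that, on a neighborhood of $B_\delta(x^\ast)\subset D$,
$$
\begin{gathered}
(x-x^\ast)^\top\nabla J\ge\vartheta r\|\nabla J\|,\\
\|\nabla J\|\ge\beta_1r^{m-1},\qquad\|\nabla^2J\|\le\beta_2r^{m-2},
\end{gathered}
$$
with $\beta_1,\beta_2>0$ and $\vartheta>2\sqrt\varepsilon$. Then there is a $C$ such that, for all large $\omega$, $r(0)\le\delta$, and $t\ge0$,
$$
r(t)\le\big(r(0)-(\vartheta-2\sqrt\varepsilon)\gamma t\big)_++\frac{C\ln^2\omega}{\omega}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
(a) We first recall the length argument of {\L}ojasiewicz \cite{Loj}. The gradient curve starting at a point of $S$ stays in $S$ and tends to $x^\ast$, the only critical point in $S$. Along it, $V$ decreases at least at unit rate with respect to arc length, because $\|\nabla V\|\ge1$. Hence $r\le V$ on $S$.

Take $\sigma\in(0,\rho/3]$ with $\{V\le2\sigma\}\subset S$. Since $\Delta\to0$ and $q\to\infty$, for large $\omega$ Proposition~\ref{prop_multi} applies at every point of the compact set $S\cap\{V\ge\sigma\}$. There, the concavity of $y\mapsto y^{1/m}$ gives $V(x^+)\le V(x)-(1-\varepsilon)\Delta$. If $V(x)<\sigma$, then $V(x^+)\le2\sigma$ for large $\omega$, by uniform continuity. In both cases $x^+\in S$. Thus, at the start of each round,
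$$
V(x(t))\le\max\{2\sigma,\ V(x(0))-(1-\varepsilon)\gamma t\}.
$$
Passing to intermediate times adds at most $2\Delta\le\sigma$ to the resulting bound on $r$.

(b) Let $A=\max\{\varepsilon^{-1/2},2^{m-2}\beta_2/(c_0\beta_1)\}$, and let a round start with $A\Delta\le r\le\delta$. For large $\omega$, Proposition~\ref{prop_multi} applies with $L=\beta_2(2r)^{m-2}$, because $|\ln\|g\||=O(\ln\omega)$. With $d=x^+-x$,
$$
\|x^+-x^\ast\|\le r+\frac{(x-x^\ast)^\top d}{r}+\frac{\|d\|^2}{2r}\le r-(\vartheta-2\sqrt\varepsilon)\Delta .
$$
If instead $r<A\Delta$, then $\|x^+-x^\ast\|\le(A+1)\Delta\le\delta$. Induction over the rounds gives the estimate with the residual $(A+3)\Delta$.
\end{proof}

A real-analytic function satisfies the gradient inequality in~(a) near a minimizer, for some $m\ge2$ and $\beta>0$ \cite{Loj}. Part~(a) therefore covers every analytic cost on a compact sublevel set that contains no other critical point, with no condition on the directions of degeneracy.

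\section{Examples}
\subsection{Single-variable costs outside the earlier theory}
Let $J(x)=x^2+x^3+x^4$. Since $J'(x)=x(2+3x+4x^2)$, Assumption~\ref{ass} holds with $x^\ast=0$ and $m=2$. The sign conditions of \cite{GE2} fail, because $J'''(0)=6$. In fact, the Lie bracket system of orders one and three with unit gains,
$$
\dot{\bar x}=-J'(\bar x)-J'''(\bar x)=-(4\bar x^3+3\bar x^2+26\bar x+6),
$$
converges to $\bar x\approx-0.235$ and misses the minimizer. All parts of Theorem~\ref{thm_main} apply to this cost. With the same $\gamma$ and $N$, they also apply to $|x|^m$ for every real $m>1$. Parts~(i) and~(ii) even apply to $J(x)=e^{-1/x^2}$, all of whose derivatives vanish at the minimizer.

\subsection{Multi-variable degenerate costs}
The cost $(x_1^2+x_2^2)^2/4!+x_3^2/2!$ of \cite{GE2} is covered by Theorem~\ref{thm_multi}(a), and remains covered after any invertible linear change of coordinates. By Euler's identity, every positive definite homogeneous polynomial, convex or not, satisfies the conditions of Theorem~\ref{thm_multi}(b) for small $\varepsilon$. For $J=\|x\|^m$ we have $\vartheta=1$, so the guaranteed speed tends to $\gamma$ as $\varepsilon\to0$, in every dimension.

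\section{Conclusion and Future Work}
We have shown that a memoryless ES law with bounded update rate can approach a flat minimum of unknown degree at almost full speed. In one variable, it satisfies the combined estimate of \cite{GE2} without sign conditions on higher derivatives, and it reduces the residual from order at least $\omega^{-1/m}$ to $O(1/\omega)$.

The analysis assumes exact measurements, and the law is very sensitive to them. By Theorem~\ref{thm_lower}(b), any law with this residual must have a Lipschitz constant of order at least $\omega^{m-1}$ in $J$, but the effect of noise remains to be quantified. The constants in the schedule are large and have not been optimized. We also do not know whether the factor $\ln^2\omega$ in several variables can be removed.

\end{document}
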